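# Zero duality gap with smooth constraints: a classification for separable Banach spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which Banach spaces every closed convex set can be defined by finitely many convex constraints of class $C^k$, with zero duality gap for all continuous linear objectives. We answer this for every $k$ in the infinite-dimensional separable spaces that do not contain $c_0$, hence in the separable reflexive ones. In such a space, class $C^2$ is achievable exactly when the space has an equivalent $C^2$ norm and does not contain $\ell_2$, and class $C^3$ is never achievable. In subspaces of $c_0$, class $C^\infty$ is achievable. In the positive cases, any feasible lower semicontinuous conic convex constraint can be replaced by one smooth inequality, without changing the dual value of any convex objective that is finite and continuous at a feasible point. The same conditions decide whether all continuous convex functions are uniform limits of $C^k$ convex functions. For these spaces, this solves a problem of Azagra and Mudarra.

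## 1. Introduction

Champion [7], Ban & Song [5], Jeyakumar & Li [16] and Ernst & Volle [11] characterized the convex constraints that have no duality gap for any qualified objective. Ernst & Volle reduced the question to one scalar penalty, the Courant-Beltrami function, which is usually not differentiable. Our purpose is to find out how smooth such a penalty can be made without losing dual values. The answer depends on the linear geometry of the space, and it is better in $\ell_4$ than in Hilbert space.

### 1.1. Convex programs and smooth descriptions

In what follows, $X$ is a real Banach space with closed unit ball $B_X$, and $k\in\{1,2,\dots,\infty\}$. Subspaces are closed, and "contains" means "contains an isomorphic copy of". Smoothness is meant in the Fréchet sense, and away from the origin for norms. We write $f^*$ for the conjugate, $\square$ for inf-convolution, and $\sigma_A$, $\iota_A$ for the support and indicator functions of $A$.

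Let $Y$ be a normed space ordered by a closed convex pointed cone $S$, with dual cone $S^+$. A *constraint* is an $S$-convex, $S$-lower semicontinuous mapping $g:X\to Y\cup\{\infty_Y\}$, as in [11], whose feasible set $A=[g\le_S0]$ is non-empty. An *objective* is a proper convex function $f$ whose domain meets $A$. The primal value is $\inf_Af$, and the dual value is
$$d(f,g)=\sup_{\lambda\in S^+}\inf_X\,(f+\lambda\circ g).$$
For $x^*\in X^*$ put $h_g(x^*)=-d(-x^*,g)$, so that $h_g\ge\sigma_A$. This is the function $h^\diamond$ of [16]. We use the qualification condition

**(Q1)** $f$ is finite and continuous at a point of $A$.

Let $\Gamma(A)$ be the set of lower semicontinuous convex functions $p:X\to[0,+\infty]$ with zero set $A$. For a non-negative scalar constraint $p$,
$$d(f,p)=\sup_n\inf_X(f+np),\qquad h_p(x^*)=\inf_n\,np^*(x^*/n)=\lim_n\,np^*(x^*/n).\tag{1}$$

**Definition 1.** A *$C^k$ description* of $A$ is a constraint $g:X\to Y$ of class $C^k$ with feasible set $A$ and with $\dim Y<\infty$. It is *gap-free* if $h_g=\sigma_A$. It has *finite gaps* if $h_g$ is finite wherever $\sigma_A$ is.

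This covers finite systems of smooth convex inequalities, and also smooth matrix inequalities.

**Definition 2.** A *$C^k$ Courant-Beltrami function* of a constraint $g$ is a real-valued $C^k$ function $p\in\Gamma(A)$ such that $d(f,p)=d(f,g)$ for every objective satisfying (Q1).

### 1.2. Reduction to a penalty: a theorem by Ernst & Volle

**Theorem [Ernst & Volle, 2011].** *For every constraint $g$, the function $p_{CB}=\operatorname{dist}(g(\cdot),-S)$ belongs to $\Gamma(A)$, and $d(f,p_{CB})=d(f,g)$ for all objectives. If $h_g=\sigma_A$, the duality gap vanishes for all objectives satisfying (Q1).*

Every non-empty closed convex set $A$ is the zero set of a penalty without gap, namely $\operatorname{dist}(\cdot,A)$. When $X$ is separable, $A$ also has a $C^\infty$ description, by Azagra & Ferrera [3]. The difficulty is to obtain both features at once.

### 1.3. Smooth approximation: a theorem by Azagra & Mudarra

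In a separable space with a $C^k$ norm, all equivalent norms can be approximated on bounded sets by $C^k$ norms (Deville, Fonf & Hájek [9] in special cases, Hájek & Talponen [15] in general). Duality gaps also depend on behaviour at infinity, so we need the following global property.

**(A$_k$)** Every continuous convex function on $X$ is a limit, uniformly on $X$, of convex $C^k$ functions.

**Theorem [Azagra & Mudarra, 2015].** *It suffices to check (A$_k$) for Lipschitz convex functions. A separable space $X$ has (A$_1$) if and only if $X^*$ is separable.*

These are Theorem 1.2 and Corollary 1.3 of [4]. Open Problem 1.4 of that paper asks whether a space with an equivalent $C^k$ norm has (A$_k$).

### 1.4. Plan and scope of the paper

Consider three more properties of $X$.

**(CB$_k$)** Every constraint on $X$ has a $C^k$ Courant-Beltrami function.

**(Z$_k$)** Every non-empty closed convex subset of $X$ has a gap-free $C^k$ description.

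**(F$_k$)** Every non-empty closed convex subset of $X$ has a $C^k$ description with finite gaps.

Taking $g=\operatorname{dist}(\cdot,A)$ shows that (CB$_k$) $\Rightarrow$ (Z$_k$) $\Rightarrow$ (F$_k$). We address three questions.

a) *How are these duality properties related to (A$_k$)?*

b) *Does any infinite-dimensional space have them for some $k\ge2$?*

c) *What prevents them in a space with a smooth norm?*

Theorem 1 shows that (F$_k$) and (A$_k$) are equivalent in every separable space. Theorems 2 and 3 construct $C^2$ and $C^\infty$ Courant-Beltrami functions in two classes of spaces. Section 4 gives the obstructions. Theorem 5, the main result, combines these into a complete answer for the separable spaces that either do not contain $c_0$ or embed in it.

We use the following known results.

- **Fabian, Whitfield & Zizler** [12], [10, Chapter V]. A separable space that does not contain $c_0$ and carries a non-zero $C^2$ function with bounded support is superreflexive.
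- **Stegall** [19]. Let $F$ be continuous and bounded below on a closed ball of a reflexive space. Then there are arbitrarily small $\varphi\in X^*$ such that $F+\varphi$ has a strong minimum on the ball, that is, a minimizer to which all minimizing sequences converge.
- **Maurey & Pisier** [17]. Let $X$ be infinite-dimensional, and let $\kappa\in[2,\infty]$ be the infimum of its cotypes. Then $X$ contains 2-isomorphic copies of $\ell_\kappa^n$ for all $n$.
- **Stable laws** [1, Chapter 6]. If $1\le s<r\le2$, then $\ell_r$ embeds isometrically in $L_s$. Hence each $\ell_r^d$ embeds 2-isomorphically in some $\ell_s^n$.

## 2. Duality gaps and smooth approximation: an answer to question a)

Fix a non-decreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$ and $1$ on $[1,\infty)$. Put $\theta(t)=\int_0^t\chi$. Then $\theta$ is convex and non-decreasing, each of its derivatives is bounded, and $t-1\le\theta(t)\le t^+$.

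### 2.1. A gluing lemma

For $\eta>0$ let $M_\eta:\mathbb R^2\to\mathbb R$ be the smooth maximum of [2, Lemma 2.1]. It is convex, non-decreasing and $C^\infty$. It satisfies $\max\le M_\eta\le\max+\eta/2$, and $M_\eta(s,t)=\max(s,t)$ when $|s-t|\ge\eta$. By iteration, the maximum of finitely many variables has convex non-decreasing $C^\infty$ minorants with arbitrarily small uniform error.

The next lemma adapts the gluing method of [2, 4]. Its hypothesis is only pointwise.

**Lemma 1.** *Let $f$ be continuous and convex. Let $u_n\le f$, $n\ge1$, be convex $C^k$ functions with $2^n(f(x)-u_n(x))\to0$ for every $x$. For each $\delta>0$ there is a convex $C^k$ function $u$ with $f-\delta\le u\le f$. On the set*
$$V_m=[f-u_m<2^{-m-1}\delta]$$
*it has the form $\Phi_m(u_1,\dots,u_{m+1})$, with $\Phi_m\in C^\infty(\mathbb R^{m+1})$.*

*Proof of Lemma 1:* Put $\eta_n=2^{-n}\delta$ and $v_n=u_n-\delta+\eta_n$. Define $w_1=v_1$ and $w_n=M_{\eta_n}(w_{n-1},v_n)$. These functions are convex and $C^k$, they increase with $n$, and $w_n\le f-\delta/2+\delta/4$.

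On $V_m$, for $n\ge m+2$,
$$w_{n-1}\ge v_m>f-\delta+2^{-m-1}\delta\ge v_n+\eta_n,$$
so $w_n=w_{m+1}$ there. The open sets $V_m$ cover $X$. Thus $u=\lim w_n$ has the stated properties. ∎

### 2.2. Finite gaps and uniform approximation

**Theorem 1.** *For a separable Banach space $X$, the following are equivalent.*

*(i) $X$ has (F$_k$).*

*(ii) Every closed convex cone in $X$ has a $C^k$ description with finite gaps.*

*(iii) $X$ has (A$_k$).*

*Proof of Theorem 1:* Clearly (i) implies (ii).

(iii) $\Rightarrow$ (i). By separation and the Lindelöf property, $A=\bigcap_n[a_n\le0]$, where the $a_n$ are affine, 1-Lipschitz, and $|a_n(0)|\le1$. Choose a convex $C^k$ function $u$ with $\operatorname{dist}(\cdot,A)-1\le u\le\operatorname{dist}(\cdot,A)$. Adding a series of the kind used in [3], put
$$g=\theta(u)+\sum_n2^{-n}\theta(a_n).$$
This is a $C^k$ description of $A$, and $g\ge\operatorname{dist}(\cdot,A)-2$. Since $x^*\le\sigma_A(x^*)+\|x^*\|\operatorname{dist}(\cdot,A)$, we get $h_g(x^*)\le\sigma_A(x^*)+2\|x^*\|$.

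(ii) $\Rightarrow$ (iii). *Step 1: if a space $E$ has (A$_k$), so does $E\times\mathbb R$.*

Let $f$ be convex and Lipschitz on $E\times\mathbb R$, and put $f_s(x)=\inf_t(f(x,t)-st)$. Each $f_s$ is either identically $-\infty$ or convex and Lipschitz. Since $f_s(x)$ is concave in $s$, the second case occurs on an interval $I$, which is bounded. We have $f_s(x)+st\le f(x,t)$, with equality when $s$ is a subgradient $s_0$ of $f(x,\cdot)$ at $t$. In particular $s_0\in I$.

Let $I_n\subset I$ be a non-empty finite set meeting every closed subinterval of $I$ of length $4^{-n}$. Then, for each fixed $(x,t)$,
$$f(x,t)-\max_{s\in I_n}(f_s(x)+st)=O(4^{-n}).$$
This is trivial if $I$ is a point. Otherwise choose $s_1\in I\setminus\{s_0\}$. Concavity gives $f_s(x)+st\ge f(x,t)-C|s-s_0|$ for $s$ between $s_0$ and $s_1$, and the estimate follows.

Now replace each $f_s$, $s\in I_n$, by a convex $C^k$ minorant with error at most $4^{-n}$. Replace the maximum by a smooth minorant with the same error. Lemma 1 applies to the resulting functions, and Step 1 is proved.

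Starting from $E=\{0\}$, Step 1 covers all finite-dimensional spaces. In general, write $X=E\times\mathbb R\times\mathbb R$. It remains to treat $E$.

*Step 2: $E$ has (A$_k$).* The idea is that on a cone, homogeneity turns a finite gap into a rate of convergence.

Let $f$ be convex and Lipschitz on $E$. For $\varphi\in\operatorname{dom}f^*$ put
$$\xi_\varphi(x,s,t)=\varphi(x)-s-tf^*(\varphi),\qquad A=\bigcap_\varphi[\xi_\varphi\le0].$$
Then $A$ is a closed convex cone, and $(x,s,1)\in A$ exactly when $s\ge f(x)$. Let $g:X\to Y$ be a $C^k$ description of $A$ with finite gaps.

Mollifying $\operatorname{dist}(\cdot,-S)$ on the finite-dimensional space $Y$ gives a convex, $S$-non-decreasing $C^\infty$ function $\mu$ with $|\mu-\operatorname{dist}(\cdot,-S)|\le1$. The function $P=\mu\circ g$ is convex and $C^k$. Moreover $P\le1$ on $A$, and $\lambda\circ g\le\|\lambda\|(P+1)$ for $\lambda\in S^+$.

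Since $\sigma_A(\xi_\varphi)=0$, the function $\xi_\varphi-\lambda\circ g$ is bounded above for some $\lambda\in S^+$. So there is a constant $C_\varphi$ with
$$\xi_\varphi\le C_\varphi\quad\text{on }[P\le2].\tag{2}$$
Define the convex function
$$u_n(x)=\inf\{s:P(4^n(x,s,1))\le2\}.$$
For $\varphi\in\partial f(x)$ we have $\xi_\varphi(x,s,1)=f(x)-s$, so (2) gives
$$f(x)-4^{-n}C_\varphi\le u_n(x)\le f(x).$$

The convex function $s\mapsto P(4^n(x,s,1))$ equals $2$ at $u_n(x)$ and is at most $1$ at $f(x)$. Hence $u_n(x)$ is the unique point where it equals $2$ and has negative derivative. By the implicit function theorem, $u_n$ is $C^k$. Lemma 1 completes the proof. ∎

### 2.3. From approximation to exact dual values

**Lemma 2.** *Let $p\in\Gamma(A)$. Let $q$ be continuous and convex, with $0\le q\le p$ and $h_q=h_p$. Then $q\in\Gamma(A)$, and $d(f,q)=d(f,p)$ whenever $f$ satisfies (Q1). This applies to the 1-Lipschitz function $q=p\,\square\,\|\cdot\|$.*

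*Proof of Lemma 2:* If $q(x)=0$, then $x^*(x)\le h_q(x^*)=h_p(x^*)\le p^*(x^*)$ for all $x^*$. So $p(x)=p^{**}(x)\le0$, and $q\in\Gamma(A)$.

Under (Q1), the Moreau-Rockafellar theorem applies to $f+np$. Taking the supremum over $n$ gives
$$d(f,p)=\sup_{x^*}\,[-f^*(-x^*)-h_p(x^*)].$$
The same formula holds for $q$. The last assertion follows from (1) and $(p\,\square\,\|\cdot\|)^*=p^*+\iota_{B_{X^*}}$. ∎

**Lemma 3.** *Let $q\in\Gamma(A)$ be Lipschitz, and let $U_1,U_2,\dots$ be bounded open sets covering $X$. Suppose $q$ is a uniform limit of convex $C^k$ functions for which each derivative of order at most $k$ is bounded on each $U_i$. Then there is a $C^k$ function $\tilde p\in\Gamma(A)$ with $\tilde p\le q$ and $d(f,\tilde p)=d(f,q)$ for every objective $f$.*

*Proof of Lemma 3:* Choose such functions $u_n$ with $q-1/n\le u_n\le q$. Take $c_n\in(0,2^{-n}]$ so small that the derivatives of $c_n\theta(u_n)$ of orders $0,\dots,\min(k,n)$ have norm at most $2^{-n}$ on $U_1\cup\dots\cup U_n$. Then $\tilde p=\sum_nc_n\theta(u_n)$ is convex and $C^k$, and $0\le\tilde p\le q$.

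From $\theta(t)\ge\theta'(1/n)(t-1/n)$ we obtain constants $K_n$ with
$$q\le 2/n+K_n\tilde p.$$
Thus $\tilde p$ and $q$ have the same zeros, and $\inf_X(f+mq)\le2m/n+d(f,\tilde p)$. Letting $n\to\infty$ and then $m\to\infty$ gives $d(f,q)\le d(f,\tilde p)$. The reverse inequality follows from $\tilde p\le q$. ∎

## 3. Smooth Courant-Beltrami functions: an answer to question b)

### 3.1. Spaces containing neither $c_0$ nor $\ell_2$

The next two lemmas use classical renorming arguments (see [12] and [10, Chapter V]). We prove them in the form needed here.

**Lemma 4.** *Let $k\in\{2,3\}$. Let $X$ be separable, not containing $c_0$, and suppose it carries a convex $C^k$ function $G\ge\|\cdot\|-1$. Then:*

*(a) $X$ is reflexive.*

*(b) There is an even convex $C^k$ function $N$ with $N(0)=0$ and $N(x)\ge1$ for $\|x\|\ge1$, whose derivatives up to order $k$ are bounded on $2B_X$.*

*(c) There is an equivalent $C^2$ norm $\nu$ such that $(\nu^2)'$ is Lipschitz, $\nu^4$ is $C^2$ on $X$, and $\|(\nu^4)''\|\le C\nu^2$ for some constant $C$.*

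*Proof of Lemma 4:* Composing $G$ with a cut-off function gives a non-zero $C^2$ function with bounded support. This yields (a).

Choose $R>2G(0)+2$. By Stegall's principle, $G+\varphi$ has a strong minimum $x_0$ on $RB_X$ for some $\|\varphi\|\le1/2$. On the boundary, $G+\varphi\ge R/2-1>G(0)$, so $x_0$ is interior. Put
$$G_0(h)=G(x_0+h)+G(x_0-h)-2G(x_0).$$
For small $\rho>0$, the derivatives of $G_0$ up to order $k$ are bounded on $2\rho B_X$, and $c=\inf_{\|h\|=\rho}G_0(h)$ is positive. Then $N(x)=G_0(\rho x)/c$ satisfies (b).

Let $\nu$ be the gauge of $[N\le1/2]$. Where $N(y)=1/2$, convexity gives $N'(y)y\ge1/2$. By the implicit function theorem, $\nu$ is $C^2$ away from $0$, and
$$\nu'(x)=\frac{N'(y)}{N'(y)y},\qquad y=\frac{x}{\nu(x)}\in B_X.$$
So $\nu''$ is bounded on $[\nu=1]$, and (c) follows by homogeneity. ∎

**Lemma 5.** *Suppose in addition that $X$ does not contain $\ell_2$. If $b$ is a bounded, symmetric, positive semidefinite bilinear form and $(w_n)$ is weakly null, then $b(w_n,w_n)\to0$.*

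*Proof of Lemma 5:* Suppose not. We may assume $\nu(w_n)\le1$ and $b(w_n,w_n)\ge c>0$. The map $J=(\nu^2)'$ is continuous and homogeneous, so it sends finite-dimensional spheres to compact sets. Passing to a subsequence, we arrange that
$$|J(x)w_n|\le2^{-n}\nu(x)\ \text{ on }\operatorname{span}(w_1,\dots,w_{n-1}),\qquad|b(w_i,w_n)|\le c\,2^{-i-n}\ \text{ for }i<n.$$
Since $J$ is Lipschitz, for $x$ in that span and $a\in\mathbb R$ we get
$$\nu(x+aw_n)^2\le(1+4^{-n})\nu(x)^2+C'a^2.$$
By induction, $\nu(\sum a_iw_i)^2\le C''\sum a_i^2$. On the other hand,
$$b\Big(\sum a_iw_i,\sum a_iw_i\Big)\ge c\sum a_i^2-c\Big(\sum2^{-i}|a_i|\Big)^2\ge\frac{2c}3\sum a_i^2.$$
So $(w_n)$ spans a copy of $\ell_2$, a contradiction. ∎

**Theorem 2.** *Let $X$ be a separable Banach space with an equivalent $C^2$ norm, containing neither $c_0$ nor $\ell_2$. Then every Lipschitz convex function on $X$ is a uniform limit of convex $C^2$ functions with bounded first and second derivatives. Consequently $X$ has (A$_2$) and (CB$_2$).*

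We combine an inf-convolution with an average over countably many directions. Such averages are known to give twice Gâteaux differentiable functions [12, 18]. To get norm continuity of the second derivative, we dominate it by a continuous family of forms and apply Lemma 5.

*Proof of Theorem 2:* Apply Lemma 4 to the $C^2$ norm, with $G=\theta(\|\cdot\|-1)+1$. From now on $\|\cdot\|$ denotes the norm $\nu$ of that lemma.

It suffices to approximate every 1-Lipschitz convex $f$ with an error bounded independently of $f$. Applying this to $\varepsilon^{-1}f(\varepsilon\,\cdot)$ and scaling back makes the error arbitrarily small.

*Step 1: the kernel.* Let $(z_j)$ be dense in $X$, and put
$$\psi(y)=\sum_j2^{-j}(1+\|z_j\|)^{-4}\|y-z_j\|^4.$$
This function is convex and $C^2$, its second derivative is bounded on bounded sets, and $\psi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.

It is strictly convex. Indeed, if $\psi$ is affine on $[y,y']$, so is each term. This forces $\|y-z_j\|=\|y'-z_j\|$ for all $j$, and hence $y=y'$. Moreover,
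$$y_n\to y\text{ weakly and }\psi(y_n)\to\psi(y)\quad\Longrightarrow\quad\|y_n-y\|\to0.\tag{3}$$
To see this, note that each term and the sum of the other terms are weakly lower semicontinuous. So $\|y_n-z_j\|\to\|y-z_j\|$, and $\limsup\|y_n-y\|\le2\|y-z_j\|$ for every $j$.

*Step 2: inf-convolution.* Let $q=f\,\square\,\psi$. This function is convex and 1-Lipschitz, and
$$f+\inf(\psi-\|\cdot\|)\le q\le f+\psi(0).$$
By reflexivity and strict convexity, $y\mapsto f(x-y)+\psi(y)$ has a unique minimizer $y(x)$. It lies in the fixed bounded set $[\psi\le\psi(0)+\|\cdot\|]$.

The map $y(\cdot)$ is norm continuous. Indeed, if $x_n\to x$, then $(y(x_n))$ is a minimizing sequence for the problem at $x$, so it converges weakly to $y(x)$. Both summands are weakly lower semicontinuous, so $\psi(y(x_n))\to\psi(y(x))$, and (3) applies.

With $y=y(x)$ we have $q(x+h)-q(x)\le\psi(y+h)-\psi(y)$. Hence the only subgradient of $q$ at $x$ is $\psi'(y)$. It follows that $q$ is differentiable and
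$$0\le q(x+h)-q(x)-q'(x)h\le\psi(y+h)-\psi(y)-\psi'(y)h.\tag{4}$$
The middle term is at most $C\|h\|^2$, uniformly in $x$. For $\|h\|\le1$ this follows from (4), and for $\|h\|>1$ from the Lipschitz bound. By convexity,
$$(q'(x')-q'(x))h\le q(x'+h)-q(x)-q'(x)(x'+h-x)\le C\|x'-x+h\|^2.$$
Taking $\|h\|=\|x'-x\|$ shows that $q'$ is Lipschitz, with constant $\Lambda=4C$.

*Step 3: averaging.* Choose vectors $v_j$ with dense linear span and $\sum\|v_j\|\le1$. Let $\tau_j$ be independent real random variables with a common $C^\infty$ density $\varrho$ supported in $[-1,1]$. The vector $\zeta=\sum\tau_jv_j$ takes values in a compact subset of $B_X$. Put
$$u(x)=\mathbb E\,q(x+\zeta).$$
Then $u$ is convex and 1-Lipschitz, $|u-q|\le1$, and $u'(x)=\mathbb E\,q'(x+\zeta)$ is $\Lambda$-Lipschitz. With $\zeta_j=\zeta-\tau_jv_j$,
$$u'(x+tv_j)=\mathbb E\int q'(x+\zeta_j+sv_j)\,\varrho(s-t)\,ds.$$
So $u'$ has a derivative in norm along each $v_j$, and this derivative is continuous in $x$. Therefore $u'$ is $C^1$ on every affine space $x+\operatorname{span}(v_1,\dots,v_m)$.

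For $v\in\operatorname{span}(v_j)$, it follows that the norm limit
$$H(x)v=\lim_{t\to0}\frac{u'(x+tv)-u'(x)}t$$
exists, is linear in $v$, and is continuous in $x$. The difference quotients are $\Lambda$-Lipschitz in $v$, so all three facts extend to every $v\in X$, and $\|H(x)\|\le\Lambda$. As a bilinear form, $H(x)$ is symmetric by Schwarz's theorem and density, and positive semidefinite by convexity.

Apply (4) at $x+\zeta$ with increment $th$, take expectations, divide by $t^2/2$, and let $t\to0$. Dominated convergence gives
$$0\le H(x)(h,h)\le b_x(h,h),\qquad b_x=\mathbb E\,\psi''(y(x+\zeta)).\tag{5}$$
The map $\psi''\circ y$ is bounded and continuous, so $x\mapsto b_x$ is norm continuous.

*Step 4: $H$ is norm continuous.* Otherwise there are $x_n\to x$, unit vectors $h_n$ and $\varepsilon>0$ with $\|(H(x_n)-H(x))h_n\|\ge\varepsilon$. By reflexivity we may assume $h_n=h+w_n$ with $(w_n)$ weakly null.

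Lemma 5 gives $b_x(w_n,w_n)\to0$, and therefore $b_{x_n}(w_n,w_n)\to0$. By the Cauchy-Schwarz inequality and (5),
$$\|H(x_n)w_n\|^2\le\Lambda\,b_{x_n}(w_n,w_n)\to0.$$
Likewise $H(x)w_n\to0$. Since $H(x_n)h\to H(x)h$, we have a contradiction.

Thus $u'$ has a norm continuous Gâteaux derivative, and $u$ is $C^2$. This proves the approximation statement, and (A$_2$) follows. For (CB$_2$), apply Lemmas 2 and 3 to $p_{CB}\,\square\,\|\cdot\|$. ∎

### 3.2. Subspaces of $c_0$

**Theorem 3.** *Every subspace of $c_0$ has (A$_\infty$) and (CB$_\infty$).*

The proof uses the asymptotic additivity of the $\ell_1$ norm along weak\* convergent sequences, the property behind the Lipschitz weak\* Kadec-Klee norms of [14].

*Proof of Theorem 3:* Let $f$ be convex and $L$-Lipschitz on $c_0$, and let $r>0$. Put
$$\psi_r(x)=\sum_j2^{-j}|x_j|+\iota_{rB_{c_0}}(x),\qquad q=f\,\square\,\psi_r.$$
Then $q$ is convex and $L$-Lipschitz, $f-Lr\le q\le f$, and
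$$q^*=f^*+\psi_r^*,\qquad\psi_r^*(\varphi)=r\sum_j(|\varphi_j|-2^{-j})^+.\tag{6}$$

*Step 1: if $U$ is a ball of radius $r/2$, then $\partial q(U)$ is relatively norm compact.*

Let $x$ be the centre of $U$. Take $x^n\in U$ and $\varphi^n\in\partial q(x^n)$. We may assume $\varphi^n\to\varphi$ weak\*. The numbers $q^*(\varphi^n)=\varphi^n(x^n)-q(x^n)$ are bounded, so $q^*(\varphi)$ is finite. By Fenchel's inequality,
$$q^*(\varphi^n)-q^*(\varphi)\le(\varphi^n-\varphi)(x^n)\le\tfrac r2\|\varphi^n-\varphi\|+o(1).\tag{7}$$
For every $m$,
$$\frac{\psi_r^*(\varphi^n)}r\ge\sum_{j\le m}(|\varphi^n_j|-2^{-j})^++\sum_{j>m}|\varphi^n_j-\varphi_j|-\sum_{j>m}(|\varphi_j|+2^{-j}).$$
Letting $n\to\infty$ and then $m\to\infty$ gives
$$\psi_r^*(\varphi^n)\ge\psi_r^*(\varphi)+r\|\varphi^n-\varphi\|-o(1).$$
Also $\liminf f^*(\varphi^n)\ge f^*(\varphi)$. Comparing with (6) and (7), we find $\|\varphi^n-\varphi\|\to0$.

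*Step 2: approximation.* On $U$, the function $q$ is the supremum of its global affine minorants $\varphi-q^*(\varphi)$, $\varphi\in\partial q(U)$. By Step 1, this family is totally bounded in the supremum norm on $U$.

Cover $c_0$ by open balls $U_1,U_2,\dots$ of radius $r/2$. Smoothing the maximum of finitely many affine minorants, we get a convex $u_n\le q$ with $q-u_n\le4^{-n}$ on $U_1\cup\dots\cup U_n$. Each $u_n$ is a $C^\infty$ function of finitely many continuous linear functionals.

Apply Lemma 1. Each $U_i$ lies in some $V_m$, so every derivative of the resulting function is bounded on $U_i$. Thus $q$ satisfies the approximation hypothesis of Lemma 3 with $k=\infty$.

As $r$ is arbitrary, $c_0$ has (A$_\infty$). So do its subspaces, because Lipschitz convex functions on a subspace have Lipschitz convex extensions.

*Step 3: dual values.* Let $g$ be a constraint on a subspace $E$ of $c_0$. Let $p$ be $p_{CB}$, extended by $+\infty$ outside $E$. Take $f=p\,\square\,\|\cdot\|$ and $r=1$ above, so that $0\le q\le p$. For $n\ge\|\varphi\|$,
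$$nq^*(\varphi/n)=np^*(\varphi/n)+\sum_j(|\varphi_j|-n2^{-j})^+.$$
The last sum tends to $0$, so $h_q=h_p$.

Lemmas 2 and 3 give a $C^\infty$ function $\tilde p\in\Gamma(A)$ on $c_0$ with $\tilde p\le p$ and $h_{\tilde p}=h_p$. Since $\tilde p\le\tilde p+\iota_E\le p$, we also have $h_{\tilde p+\iota_E}=h_p$. By the Hahn-Banach theorem, this says that $h_{\tilde p|_E}=h_{p_{CB}}$ on $E^*$. Lemma 2, applied in $E$, shows that $\tilde p|_E$ is a $C^\infty$ Courant-Beltrami function of $g$. ∎

## 4. Two obstructions: an answer to question c)

**Lemma 6.** *Property (A$_k$) passes to subspaces and quotients.*

*Proof of Lemma 6:* For subspaces, extend a Lipschitz convex function, approximate it, and restrict.

Let $Q:X\to X/Z$ be a quotient map, and let $u$ be a convex $C^k$ function uniformly close to $f\circ Q$. On each coset of $Z$, the function $u$ is bounded and convex, hence constant. So $u=\bar u\circ Q$, with $\bar u$ convex and uniformly close to $f$.

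Every $h\in X/Z$ has a lift of norm at most $2\|h\|$. Hence any Banach-valued $C^1$ map $F$ that is constant on cosets induces a $C^1$ map $\bar F$, with $\bar F'(Qx)Q=F'(x)$. Applying this to the successive derivatives shows that $\bar u$ is $C^k$. ∎

### 4.1. The second order

Wells [20] used the orthant of $\ell_2$ as an obstruction to uniformly continuous second derivatives. For convex functions, uniformity is not needed.

**Proposition 1.** *A space containing $\ell_2$ does not have (A$_2$).*

*Proof of Proposition 1:* By Lemma 6 it suffices to treat $\ell_2$, with unit vectors $e_n$. Suppose $u$ is convex and $C^2$, with $|u(x)-\|x^+\||\le1$ for all $x$.

The convex function $t\mapsto u(x-te_n)$ is bounded above on $t\ge0$, hence non-increasing. So, uniformly in $n$,
$$0\ge-t\,u'(x)e_n+\tfrac{t^2}2u''(x)(e_n,e_n)+o(t^2).$$
Letting $n\to\infty$ and then $t\downarrow0$ gives $u''(x)(e_n,e_n)\to0$ for every $x$.

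The function $G(x)=u(x)+u(-x)$ has the same property, and $G\ge\|\cdot\|-2$. Take $R>G(0)+4$. By Stegall's principle, $G-R^{-2}\|\cdot\|^2+\varphi$ has a minimizer $x_0$ on $RB_{\ell_2}$ for some $\|\varphi\|\le1/R$. Its boundary values are at least $R-4>G(0)$, so $x_0$ is interior. Then $G''(x_0)(e_n,e_n)\ge2R^{-2}$ for all $n$, a contradiction. ∎

### 4.2. The third order

**Theorem 4.** *If a Banach space has (A$_3$), then every infinite-dimensional quotient of each of its subspaces contains $c_0$.*

We use twice the method of iterating Taylor's formula along almost flat directions, which is classical in the study of smooth bump functions [6, 8].

*Proof of Theorem 4:* Suppose not. By Lemma 6, some infinite-dimensional separable space $X$ has (A$_3$) and does not contain $c_0$. By Proposition 1, it does not contain $\ell_2$ either. Approximating the norm shows that Lemmas 4 and 5 apply with $k=3$. In particular $X$ is reflexive.

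Take $N$ from Lemma 4, and let $K\ge1$ bound $\|N''\|$ and $\|N'''\|$ on $2B_X$. For $x,w\in B_X$ and $0<t\le1$,
$$N(x+tw)\le N(x)+tN'(x)w+\tfrac{t^2}2N''(x)(w,w)+\tfrac K6t^3.\tag{8}$$

*Step 1: $X$ has no cotype smaller than 3.* Fix $m$ and put $t=(2Km)^{-1/3}$. We choose $w_1,\dots,w_m$ from a normalized weakly null sequence so that
$$N\Big(t\sum_{i\le j}\pm w_i\Big)\le jKt^3\quad\text{for all signs and all }j\le m.$$
Suppose $w_1,\dots,w_j$ are chosen. The finitely many points $x=t\sum_{i\le j}\pm w_i$ satisfy $N(x)\le1/2$, so they lie in $B_X$. At each of them, the linear and quadratic terms of (8) tend to zero along the weakly null sequence, the latter by Lemma 5. So $w_{j+1}$ can be chosen.

At the end, $\|\sum_{i\le m}\pm w_i\|\le(2Km)^{1/3}$ for all signs. As $m$ is arbitrary, the infimum $\kappa$ of the cotypes of $X$ is at least $3$.

*Step 2: a quotient of a subspace of $X$ contains the spaces $\ell_{5/2}^d$ uniformly.* The conjugate exponent of $\kappa$ satisfies $1\le\kappa'\le3/2$. So $\ell_{5/3}^d$ embeds 2-isomorphically in some $\ell_{\kappa'}^{n_d}$. By duality, $\ell_{5/2}^d$ is 2-isomorphic to a quotient of $\ell_\kappa^{n_d}$.

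Every finite-codimensional subspace of $X$ has the same cotypes as $X$. The Maurey-Pisier theorem and Mazur's construction of basic sequences therefore give subspaces $F_d$ with these properties:

- $F_d$ is 2-isomorphic to $\ell_\kappa^{n_d}$;
- $(F_d)$ is a Schauder decomposition of its closed span $E$, and the projections $P_d:E\to F_d$ have norm at most $4$.

Choose $Z_d\subset F_d$ with $F_d/Z_d$ 4-isomorphic to $\ell_{5/2}^d$, and let $Z$ be the closed span of the $Z_d$. Since $P_dZ\subset Z_d$, for $x\in F_d$ we have
$$\tfrac14\operatorname{dist}(x,Z_d)\le\operatorname{dist}(x,Z)\le\operatorname{dist}(x,Z_d).$$
So for every $d$, the space $W=E/Z$ contains vectors $v_1,\dots,v_d$ with
$$\tfrac1{16}\|a\|_{5/2}\le\Big\|\sum a_iv_i\Big\|\le\|a\|_{5/2}\qquad(a\in\mathbb R^d).\tag{9}$$

*Step 3: a contradiction in $W$.* The space $W$ is separable and reflexive, and it has (A$_3$) by Lemma 6. Let $N$ and $K$ now be the corresponding objects on $W$, so that (8) holds there. Averaging over signs in (9) gives
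$$\sum_{i\le d}N''(x)(v_i,v_i)\le Kd^{4/5}\qquad(x\in B_W).$$

Fix $m$, put $t=(2Km)^{-1/3}$, and take $d\ge2m$ with $2d^{-1/5}\le t$. For $x\in B_W$, any set of at least $d/2$ indices contains an $i$ with $N''(x)(v_i,v_i)\le Kt$. Choose the sign so that $\pm N'(x)v_i\le0$. Then (8) gives
$$N(x\pm tv_i)\le N(x)+Kt^3.$$
Start at $0$ and make $m$ such steps with distinct indices. Throughout, $N\le1/2$, so all the points stay in $B_W$. By (9), the last point has norm at least $tm^{2/5}/16$. Hence
$$m^{2/5}\le16\,(2Km)^{1/3}$$
for every $m$, which is false. ∎

## 5. The classification theorem

**Theorem 5.** *Let $X$ be an infinite-dimensional separable Banach space, and let $k\in\{1,2,\dots,\infty\}$. Assume one of the following:*

*α) $X$ does not contain $c_0$ (for instance, $X$ is reflexive);*

*β) $X$ is isomorphic to a subspace of $c_0$.*

*Then these statements are equivalent.*

*(i) Every constraint on $X$ has a $C^k$ Courant-Beltrami function.*

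*(ii) Every non-empty closed convex subset of $X$ has a $C^k$ description with zero duality gap for all objectives satisfying (Q1).*

*(iii) Every closed convex cone in $X$ has a $C^k$ description with finite gaps.*

*(iv) Every continuous convex function on $X$ is a uniform limit of convex $C^k$ functions.*

*In case β), they hold for every $k$. In case α):*

- *for $k=1$, they hold if and only if $X^*$ is separable;*
- *for $k=2$, they hold if and only if $X$ has an equivalent $C^2$ norm and does not contain $\ell_2$;*
- *for $k\ge3$, they fail.*

*Proof of Theorem 5:* By the theorem of Ernst & Volle, (ii) is (Z$_k$). Thus (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and Theorem 1 gives (iii) $\Rightarrow$ (iv). Theorem 3 settles case β). In case α), it remains to show that (iv) implies the listed condition, and that the condition implies (i).

Assume (iv). Theorem 4 excludes $k\ge3$. If $k=2$, Lemma 4 provides an equivalent $C^2$ norm, and Proposition 1 excludes $\ell_2$. If $k=1$, then $X^*$ is separable by the theorem of Azagra & Mudarra.

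Conversely, the condition for $k=2$ gives (i) by Theorem 2. For $k=1$, the theorem of Azagra & Mudarra approximates $p_{CB}\,\square\,\|\cdot\|$ uniformly by convex $C^1$ functions. A convex function at bounded distance from a 1-Lipschitz function is itself 1-Lipschitz. So Lemmas 2 and 3 give (i). ∎

The spaces $\ell_r$ have a $C^2$ norm when $2\le r<\infty$, and no equivalent one when $r<2$ [6]. Among them only $\ell_2$ contains $\ell_2$, whereas every $L_r[0,1]$ does. This gives the following values.

**Corollary 1.** *The largest $k$ for which statements (i)–(iv) hold is as follows.*

| Space | Largest $k$ |
|---|---|
| $\ell_r$ with $1<r\le2$, and $L_r[0,1]$ with $1<r<\infty$ | $1$ |
| $\ell_r$ with $2<r<\infty$ | $2$ |
| $c_0$ | $\infty$ |

**Remark 1.** When these statements fail, some closed convex cone has the following property. It has $C^\infty$ descriptions by [3], yet each of its $C^k$ descriptions admits a linear objective with primal value $0$ and dual value $-\infty$.

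**Remark 2.** We do not classify the separable spaces that contain $c_0$ without embedding in it. Theorems 1 and 4 and Proposition 1 still apply to them, but we do not know whether (F$_k$) implies (Z$_k$) there for $k\ge2$. Having $c_0$ in every infinite-dimensional subspace is not sufficient for (F$_2$). Gasparis [13] constructed such a space with a quotient isomorphic to $\ell_2$, and it fails (F$_2$) by Lemma 6, Proposition 1 and Theorem 1.
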